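# Ground Truth Bias in Entropic Partition Metrics: A Factor-of-Two Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

An external cluster validity index has *ground truth* (GT) bias if changing the reference partition can reverse its preference between two candidates that are both pure noise. Lei et al. proved that the *Rand Index* (RI) has this bias by writing it in terms of the metric $2H(U,V)-H(U)-H(V)$, with $H$ the quadratic entropy. We ask which entropies could be put in this formula to obtain a metric without GT bias.

We allow every continuous function $H$ of the cluster proportions for which the formula gives a metric, and we assume no additivity. For nested candidates, the metric is free of GT bias **if and only if, after rescaling, it lies between Shannon's variation of information (VI) and twice VI**. For arbitrary candidates, it is free of GT bias if and only if $H$ is a concave function of Shannon entropy whose positive slope varies by a factor of at most two.

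It follows that every bounded metric of this form has GT bias, and that VI is, up to scale, the only local one without it. The proofs rest on a limit theorem: conditioned on an independent ground truth with small subsets, every admissible $H$ becomes a multiple of Shannon entropy.

**Keywords:** External Cluster Validity Indices, Ground Truth Bias, Variation of Information, Submodularity

## 1. Introduction

External *cluster validity indices* (CVIs) rank candidate partitions by their agreement with a ground truth $U$. Many CVIs prefer larger or smaller numbers of clusters even when the candidates are independent of $U$. Lei et al. [1] call these preferences NCinc and NCdec bias. They discovered that the RI shows either one, depending on $U$.

Their explanation uses the quadratic entropy $H_2(U)=2(1-\sum_i p_i^2)$. The RI is a decreasing function of the metric $VI_2$ obtained by taking $H=H_2$ in

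$$d(U,V)=2H(UV)-H(U)-H(V),\tag{1}$$

where $UV$ is the common refinement of $U$ and $V$. For independent partitions,
$$VI_2(U,V)=H_2(U)+(1-H_2(U))H_2(V),$$
so the preference reverses at $H_2(U)=1$. Taking $H$ to be the Shannon entropy $S$ (in bits) gives $VI(U,V)=S(U)+S(V)$, and there is no reversal.

Where is the boundary between these two behaviours? Two examples show that it depends on which candidates are compared.

### 1.1. Example 1 – Nested candidates

Let $d_\lambda=VI+\lambda VI_2$ with $\lambda\ge0$. For candidates $V,V'$ independent of $U$,

$$d_\lambda(U,V')-d_\lambda(U,V)=S(V')-S(V)+\lambda\,(1-H_2(U))\,[H_2(V')-H_2(V)].\tag{2}$$

Let $V'$ be obtained by halving a cluster of $V$ that holds a fraction $m<1$ of the objects. Then (2) equals $m+\lambda m^2(1-H_2(U))$. The values of $1-H_2(U)$ are dense in $(-1,1)$. So the ground truth can reverse the verdict on some such split exactly when $\lambda>1$. The inequality $d_\lambda\le2\,VI$ also fails exactly when $\lambda>1$. We will prove that this is a general law.

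### 1.2. Example 2 – Arbitrary candidates

Let $V$ have proportions $(\frac14,\frac14,\frac14,\frac14)$ and let $V'$ have proportions $(\frac12,\frac18,\frac18,\frac18,\frac18)$. Both have Shannon entropy $2$, so (2) equals $\lambda(H_2(U)-1)/8$. Now every $\lambda>0$ produces GT bias.

Our contributions are as follows.

1. We give an exact test for GT bias on a nested pair of candidates, valid for every continuous metric of the form (1) (Theorem 1).
2. We prove that such a metric has no GT bias on nested candidates exactly when its distortion from VI is at most $2$ (Theorem 2).
3. We list all such metrics that have no GT bias on arbitrary candidates (Theorem 3).
4. We show that the factor $2$ persists asymptotically when the metric may depend on the number of objects (Theorem 4).

Section 2 reviews earlier work, and Section 3 gives the definitions. Section 4 describes the family of metrics, and Section 5 gives numerical examples. The main results are in Section 6. Section 7 shows that their hypotheses are needed, and Section 8 concludes. Proofs are in Appendix A.

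## 2. Related Work

**GT bias.** Milligan and Cooper [2] observed one case in which the bias of the RI reversed. Lei et al. [1] defined GT bias, tested 26 pair-counting indices, and proved the threshold quoted above. Gösgens et al. [3] restated these biases in terms of inter-cluster pairs, and checked many indices against a list of axioms. Romano et al. [4] computed the expectation of the Havrda–Charvat metrics under independence in order to adjust them for chance. Tiffeau-Mayer [5] studies how the two conditional entropies in (1) move under refinement, for three choices of entropy. These works analyze given indices. We know of no earlier description of all the metrics (1) that avoid GT bias.

**Axioms for partition metrics.** Meilă [6, 7] showed that symmetry, two additivity conditions on the partition lattice, and *convex additivity* determine VI up to scale. She concluded that no bounded criterion satisfies them all. Her first three conditions give the form (1), with $H(U)$ the distance from $U$ to the one-cluster partition. We replace convex additivity, which is an identity, by the triangle inequality and a condition on rankings. Simovici [8, 9] studied the Havrda–Charvat metrics and the link between lattice metrics and submodularity.

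**Characterizations of Shannon entropy.** Aczél, Forte and Ng [10] proved that a symmetric, expansible, additive and subadditive entropy is a nonnegative combination of the Shannon and Hartley entropies. Li [11] characterized conditional Shannon entropy without assuming continuity. Both assume additivity for independent variables, which is the property that $H_2$ lacks. Our Lemma 2 constructs an additive limit from a non-additive entropy, and then identifies that limit in the spirit of these results. Its proof borrows the fixed-composition construction of Chan and Yeung [12] and the idea of the one-time pad.

## 3. Notation and Definitions

### 3.1. Notation

Partitions are crisp partitions of a finite set. We regard them as random variables by drawing an object uniformly. We write $\mathbf 1$ for the one-cluster partition and $B_c$ for a balanced partition with $c$ clusters. Logarithms are to base $2$, and $MI(U,V)=S(U)+S(V)-S(UV)$.

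For a function $H$ on partitions, put $H(X|Z)=H(XZ)-H(Z)$. We call $H$ *monotone* if $H(X|Z)\ge0$, and *submodular* if $H(X|YZ)\le H(X|Z)$, for all $X,Y,Z$.

Except in Theorem 4, all quantities depend only on proportions. By replicating the objects, we may therefore adjoin an independent partition with any rational proportions.

### 3.2. Definitions

**Definition 1.** Let $H$ be a real function of the unordered list of nonzero cluster proportions, with $H(\mathbf 1)=0$. The function $d$ in (1) is an *entropic metric* if

- **(E1)** $d$ is a metric on the partitions of every finite set;
- **(E2)** $H(\varepsilon,1-\varepsilon)\to0$ as $\varepsilon\to0$.

**Definition 2.** The *gap* between two candidates is
$$\Delta_U(V,V')=d(U,V')-d(U,V).$$
Let $V$ and $V'$ have $c$ and $c'$ clusters, where $2\le c<c'$. Let $U$ have at least two subsets and be independent of $VV'$. The status of the pair is *NCdec* if the gap is positive and *NCinc* if it is negative. We say that $d$ has *GT bias on $(V,V')$* if one such $U$ gives NCdec and another gives NCinc. The pair is *nested* if $V'$ refines $V$.

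Following [1], the bias is *GT2 bias* if the two ground truths have the same number $r$ of subsets, and each has proportions of the form $(p_1,\frac{1-p_1}{r-1},\dots,\frac{1-p_1}{r-1})$.

**Definition 3.** For an entropic metric, put
$$a=\inf_{U\ne V}\frac{d(U,V)}{VI(U,V)},\qquad b=\sup_{U\ne V}\frac{d(U,V)}{VI(U,V)},\qquad \kappa=\frac ba,$$
with $\kappa=\infty$ if $a=0$. We call $a$ the *Shannon coefficient* and $\kappa$ the *distortion*.

In [1], a change from a strict preference to a tie also counts as GT bias. Definition 2 requires an actual reversal. In Theorems 2 and 3, the two conventions can differ only on the boundary $\kappa=2$.

## 4. Entropic Metrics

The next lemma collects elementary facts. Its first part is standard (see [9]).

**Lemma 1.** *Let $d$ be an entropic metric.*

1. *$H$ is submodular and strictly increases under proper refinement. This uses only (E1).*
2. *For each $k$, $H$ is continuous on rational probability vectors of length $k$, with zeros allowed.*
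3. *The values of $a$ and $b$ are unchanged if only nested pairs, each member having at least two clusters, are used.*

*Moreover, $H=g(S)$ defines an entropic metric whenever $g:[0,\infty)\to\mathbb R$ is continuous, concave and strictly increasing, with $g(0)=0$.*

The Havrda–Charvat entropy $H_\beta=(1-\sum_ip_i^\beta)/(1-2^{1-\beta})$ gives an entropic metric $VI_\beta$ for every $\beta>1$ [8]. Rankings are unchanged by strictly monotone transformations. So our results also cover the five biased indices of [1], all of which are monotone functions of $VI_2$.

**Table 1.** Some entropic metrics. The entries are justified in Appendix A.

| $H$ | $a$ | $\kappa$ | GT bias on some nested pair | GT bias on some pair |
|---|---|---|---|---|
| $S$ | $1$ | $1$ | no | no |
| $H_\beta$, $\beta>1$ | $0$ | $\infty$ | yes | yes |
| $S+\lambda H_2$ | $1$ | $1+\lambda$ | iff $\lambda>1$ | iff $\lambda>0$ |
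| $g(S)$ | $g'(\infty)$ | $g'(0+)/g'(\infty)$ | iff $\kappa>2$ | iff $\kappa>2$ |

## 5. Numerical Examples

Table 2 gives exact values of (2) for two nested pairs. Pair A is $(B_2,B_4)$. Pair B has proportions $(\frac45,\frac15)$ and $(\frac25,\frac25,\frac15)$.

**Table 2.** The gap of $d_\lambda$ for several ground truths. Negative entries are NCinc.

| Pair | $\kappa=1+\lambda$ | $B_2$ | $B_4$ | $B_6$ | $B_{12}$ | $B_r$, $r\to\infty$ |
|---|---|---|---|---|---|---|
| A | 2 | 1 | 3/4 | 2/3 | 7/12 | 1/2 |
| A | 3 | 1 | 1/2 | 1/3 | 1/6 | 0 |
| A | 4 | 1 | 1/4 | 0 | **−1/4** | **−1/2** |
| B | 2 | 4/5 | 12/25 | 28/75 | 4/15 | 4/25 |
| B | 3 | 4/5 | 4/25 | **−4/75** | **−4/15** | **−12/25** |

At $\kappa=3$, pair A misses a bias that pair B reveals. In fact, no experiment with bounded numbers of clusters can certify that GT bias is absent. The metric with $H=\min(S,L)+\varepsilon S$ equals $(1+\varepsilon)VI$ on every contingency table with at most $2^L$ cells. Yet its distortion is $1+1/\varepsilon$, so it has GT bias whenever $0<\varepsilon<1$.

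## 6. Bias Due to Ground Truth for Entropic Metrics

### 6.1. Shannon Entropy as a Limit

We first show that conditioning on a fine independent partition removes everything from $H$ except a multiple of $S$.

**Lemma 2.** *Let $H$ be any monotone, submodular function of the cluster proportions with $H(\mathbf 1)=0$. There is a constant $\alpha\ge0$ such that, for all $X$ and $Z$,*
$$\inf_r H(X|B_r)=\lim_{m\to\infty}H(X|B_{m!})=\alpha S(X),\qquad H(X|Z)\ge\alpha S(X|Z),$$
*where the balanced partitions are independent of $X$.*

For an entropic metric, $\alpha$ turns out to be the Shannon coefficient. This yields a test for GT bias.

**Theorem 1.** *Let $d$ be an entropic metric. Let $U$ be independent of the other partitions mentioned, and let $p_{\max}$ be its largest proportion.*

1. *For each $X$, we have $H(X|U)\to aS(X)$ as $p_{\max}\to0$. In particular,*
$$a=\lim_{r\to\infty}\,[H(B_{2r})-H(B_r)].\tag{3}$$
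2. *For any candidates $V,V'$, the gap $\Delta_U(V,V')$ tends to*
$$\begin{cases}H(V')-H(V)&\text{as }p_{\max}\to1\text{ with the number of subsets fixed},\\ 2a[S(V')-S(V)]-[H(V')-H(V)]&\text{as }p_{\max}\to0.\end{cases}$$
3. *The metric has GT bias on a nested pair $(V,V')$ if and only if*
$$d(V,V')>2a\,VI(V,V').$$
*In that case it has GT2 bias on this pair, for every sufficiently large $r$.*

Thus $a$, although defined as an infimum over all contingency tables, can be computed from balanced partitions alone. The test in part 3 involves no ground truth.

### 6.2. Nested Candidates

We can now state the main result.

**Theorem 2.** *For an entropic metric $d$, the following are equivalent.*

1. *$d$ has no GT bias on any nested pair.*
2. *$\kappa\le2$. That is, $a>0$ and $a\,VI\le d\le2a\,VI$ for all pairs of partitions.*
3. *There is a constant $K$ such that, for every $U$, independent of the candidates or not, and every $V'$ refining $V$,*
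$$d(U,V)-d(U,V')\le K\,[MI(U,V')-MI(U,V)].$$

*When these hold, one may take $K=2a$.*

Condition 1 concerns only pure noise, but it controls the metric on every pair of partitions. By condition 3, the reward for splitting clusters is then bounded by the information that the split adds. This also covers partly correct candidates, such as those of [1, Section 7], which copy one true subset and divide the remaining objects at random.

The next corollary uses only balanced candidates, as in the theorems of [1].

**Corollary 1.** *Every entropic metric with $a=0$ has GT2 bias on $(B_2,B_4)$. This includes every bounded entropic metric. If $d\le D$ and $\delta=H(B_4)-H(B_2)$, then the ground truth $B_{2^k}$ gives NCinc whenever $k+1>2D/\delta$.*

So no other bounded entropy can repair the RI. One might instead charge more for splitting true subsets than for merging them, as in the weighted losses of Dahl et al. [13]. The distortion determines the weight that is needed.

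**Corollary 2.** *Let $H$ define an entropic metric and let $w>0$. The loss $wH(V|U)+H(U|V)$ has no GT bias on nested pairs if and only if $w\ge\kappa-1$. In particular, no weight suffices when $H$ is bounded.*

### 6.3. Arbitrary Candidates

Candidates produced by different algorithms need not be nested. Allowing all pairs leaves only an explicit family of metrics.

**Theorem 3.** *An entropic metric has no GT bias on any pair of candidates if and only if $H=g(S)$, where $g:[0,\infty)\to\mathbb R$ is continuous and concave, $g(0)=0$, and*
$$0<g'(0+)\le2g'(\infty).$$

An example other than VI is given by $g(x)=x+1-e^{-x}$.

Following Meilă [7], call $d$ *local* if the distance travelled by splitting one cluster depends only on the proportions of the resulting pieces. Every entropy of the form $\sum_i\varphi(p_i)$ has this property.

**Corollary 3.** *The only local entropic metrics with no GT bias on any pair are the positive multiples of VI.*

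### 6.4. Metrics That Depend on the Number of Objects

An index could use a different formula for each number $N$ of objects. The factor $2$ still appears, even without (E2).

**Theorem 4.** *For every integer $n\ge2$ and every $\eta>0$, there is a multiple $N_0$ of $n$ with the following property. Let $N_0$ divide $N$. Let $d$ be a metric of the form (1) on the partitions of one set of $N$ objects, where $H$ depends only on the cluster sizes and $H(\mathbf 1)=0$.*

*Suppose that $\Delta_U(V,V')\ge0$ whenever $V'$ refines $V$ and $U$ is independent of $V'$, with $V=\mathbf 1$ allowed. Then $d/VI$ varies by a factor of at most $2+\eta$ over the pairs of distinct partitions whose contingency entries are multiples of $N/n$.*

## 7. Examples Outside the Family

The three examples below have no GT bias, yet none is within a constant factor of VI. So no part of Definition 1 can be omitted from Theorem 2.

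**Without the triangle inequality.** For $0<\beta<1$, the entropy $H_\beta$ satisfies (E2). For an independent ground truth with proportions $p_i$,
$$\Delta_U(V,V')=\Big(2\sum_ip_i^\beta-1\Big)[H_\beta(V')-H_\beta(V)].$$
The first factor is always positive, while $H_\beta(B_c)/\log c\to\infty$.

**Without (E2).** Let $H(V)=\frac12-2^{-c}$, where $c$ is the number of clusters. The triangle inequality reads
$$H(UW)+H(V)\le H(UV)+H(VW).$$
It follows from monotonicity if $UV=V$ or $VW=V$. Otherwise $UV$ and $VW$ both have more than $c$ clusters, so the right side is at least $\frac12+H(V)$. Hence $d$ is a bounded metric. For $r\ge2$ and $2\le c<c'$,
$$\Delta_U(V,V')=2(2^{-rc}-2^{-rc'})-(2^{-c}-2^{-c'})<2^{1-2c}-2^{-c-1}\le0.$$
The status is always NCinc.

**Without the form (1).** Van Dongen's metric [14] is
$$1-\tfrac12\Big(\sum_i\max_jp_{ij}+\sum_j\max_ip_{ij}\Big).$$
It is bounded. For independent partitions it equals $1-\frac12(p_{\max}(U)+p_{\max}(V))$, so its gap does not depend on $U$.

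## 8. Conclusions

The GT bias of the Rand Index is shared by every entropic metric whose distortion from VI exceeds two. On nested candidates, these are the only biased entropic metrics. On arbitrary candidates, only concave transforms of Shannon entropy with distortion at most two avoid the bias, and locality then selects VI. Within this family, a user must choose between a fixed bounded range and freedom from GT bias.

Chance-adjusted indices such as the Adjusted Rand Index lie outside the family. When only balanced candidates are compared, Theorem 1 gives necessary conditions for the absence of GT bias, but we have not characterized the unbiased metrics. The proof of Theorem 4 gives no explicit bound on $N_0$.

## Appendix A. Proofs

We use two consequences of (1) throughout:
$$d(U,V)=H(U|V)+H(V|U),\tag{4}$$
$$\Delta_U(V,V')=2H(V'|UV)-H(V'|V)\quad\text{if }V'\text{ refines }V.\tag{5}$$
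In particular, $d(V,V')=H(V'|V)$ and $VI(V,V')=S(V'|V)$ when $V'$ refines $V$.

**Proof of Lemma 1.** *Part 1.* If $X$ properly refines $Z$, then $H(X)-H(Z)=d(X,Z)>0$. The inequality $d(XZ,YZ)\le d(XZ,Z)+d(Z,YZ)$ expands to
$$H(XYZ)+H(Z)\le H(XZ)+H(YZ),$$
which is submodularity. In particular,
$$0\le H(XY)-H(X)\le H(Y).\tag{6}$$

*Part 2.* Let $p,q$ be rational probability vectors of length $k$. Take a rational coupling $(X,Y)$ of them with $\Pr(X\ne Y)\le\|p-q\|_1$. For $i\ne j$, let $E_{ij}$ be the partition that separates the event $\{X=i,Y=j\}$ from its complement. Refining either $X$ or $Y$ by all the $E_{ij}$ gives $XY$. By (6), both $H(XY)-H(X)$ and $H(XY)-H(Y)$ lie in $[0,\sum_{i\ne j}H(E_{ij})]$. Hence
$$|H(p)-H(q)|\le k^2\sup_{\varepsilon\le\|p-q\|_1}H(\varepsilon,1-\varepsilon),$$
and (E2) gives continuity.

*Part 3.* By (4), $d(U,V)=d(UV,V)+d(UV,U)$, and the same identity holds for VI. Corresponding terms vanish together. So the infimum and supremum can be taken over pairs in which $X$ properly refines $Z$. If $Z=\mathbf 1$, replace the pair by $(XE,E)$, where $E$ is independent of $X$ with proportions $(\varepsilon,1-\varepsilon)$. This leaves VI unchanged, and by (6) it changes $d$ by at most $H(E)\to0$.

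*The metric from $g(S)$.* Symmetry, positivity and (E2) are immediate. Put $x=S(V)$, $y=S(UV)$ and $z=S(VW)$. Then $y,z\ge x$ and $S(UW)\le y+z-x$. Since $g$ is increasing and concave,
$$g(S(UW))+g(x)\le g(y+z-x)+g(x)\le g(y)+g(z).$$
This is the triangle inequality. ∎

**Proof of Lemma 2.** *Step 1: the limit.* Put $h_r(X)=H(X|B_r)$, with $B_r$ independent of all the partitions under discussion. Since $h_r(X|Z)=H(X|ZB_r)$, each $h_r$ is monotone and submodular, and $h_r(X|Z)\le H(X|Z)$.

We may take $B_{rs}$ to refine $B_r$, so $0\le h_{rs}\le h_r$. Therefore
$$h:=\lim_{m\to\infty}h_{m!}=\inf_rh_r$$
exists. It is a monotone, submodular function of the proportions, with $h(\mathbf 1)=0$ and
$$h(X|Z)\le H(X|Z).\tag{7}$$
It remains to prove that $h=\alpha S$.

*Step 2: balanced partitions.* Let $f(c)=h(B_c)$. By definition,
$$h_r(B_{cc'})=h_r(B_c)+h_{cr}(B_{c'}).$$
Take $r=m!$ and use $h\le h_{c\cdot m!}\le h_{m!}$. In the limit, $f(cc')=f(c)+f(c')$.

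Next let $c\le c'$. Take $X$ uniform on a $c$-element subset of $\mathbb Z_{c'}$, and take $R$ uniform on $\mathbb Z_{c'}$ and independent of $X$. Then $Y=X+R$ is uniform on $\mathbb Z_{c'}$, and $XR=YR$ as partitions. Thus
$$f(c)+f(c')=h(XR)=h(YR)\le h(Y)+h(R)=2f(c').$$
So $f$ is nondecreasing. Whenever $2^k\le c^n<2^{k+1}$, it follows that $kf(2)\le nf(c)\le(k+1)f(2)$. Letting $n\to\infty$ gives $f(c)=\alpha\log c$, where $\alpha=f(2)\ge0$.

*Step 3: a lower bound.* Let $X$ refine $Z$ on a set $\Omega$ of $N$ objects. For a multiple $n$ of $N$, let $T_n\subset\Omega^n$ consist of the words in which each object occurs exactly $n/N$ times. Let $X_i$ partition $T_n$ according to the $X$-cluster of the $i$-th letter, and define $Z_i$ likewise. The $i$-th letter is uniform on $\Omega$, so $h(X_i|Z_i)=h(X|Z)$.

Permutations of the positions preserve $T_n$ and act transitively on the clusters of $X_1\cdots X_n$. This partition is therefore balanced. It has
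$$M_n(X)=\frac{n!}{\prod_j(np_j)!}$$
clusters, where the $p_j$ are the proportions of $X$. The same holds for $Z$. By Step 2, telescoping and submodularity,
$$\begin{aligned}\alpha\log\frac{M_n(X)}{M_n(Z)}&=h(X_1\cdots X_n\mid Z_1\cdots Z_n)\\&=\sum_{i=1}^nh(X_i\mid X_1\cdots X_{i-1}Z_1\cdots Z_n)\le n\,h(X|Z).\end{aligned}$$
By Stirling's formula, $n^{-1}\log M_n(X)\to S(X)$, and similarly for $Z$. Hence
$$h(X)-h(Z)\ge\alpha\,[S(X)-S(Z)].\tag{8}$$

*Step 4: equality.* Taking $Z=\mathbf 1$ in (8) gives $h(X)\ge\alpha S(X)$. Now apply (8) to the partition into singletons and its coarsening $X$. This gives
$$\alpha\log N-h(X)\ge\alpha[\log N-S(X)],$$
which is the reverse inequality. So $h=\alpha S$, and (7) gives the second assertion. ∎

**Proof of Theorem 1.** *Part 1.* By Lemma 1, Lemma 2 applies. Its second assertion and (4) give $d\ge\alpha VI$, so $a\ge\alpha$. For $X\ne\mathbf 1$, the ratio $d/VI$ at the pair $(XB_{m!},B_{m!})$ is $H(X|B_{m!})/S(X)$, which tends to $\alpha$. Hence $a=\alpha$, and
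$$H(X|Z)\ge aS(X|Z)\quad\text{for all }X,Z.\tag{9}$$
In particular, $H(X|U)\ge aS(X)$ when $U$ is independent of $X$.

For the upper bound, fix $r$ and suppose that $p_{\max}<1/r$. List the subsets of $U$, and cut the list where the cumulative proportion first reaches $1/r,2/r,\dots,(r-1)/r$. This gives a coarsening $C$ of $U$ with $r$ parts, each of proportion within $p_{\max}$ of $1/r$. By submodularity and Lemma 1(2),
$$H(X|U)\le H(X|C)\longrightarrow H(X|B_r)\quad\text{as }p_{\max}\to0.$$
Taking the infimum over $r$ gives $\limsup H(X|U)\le aS(X)$. Equation (3) is the case $X=B_2$, $U=B_r$.

*Part 2.* By (1),
$$\Delta_U(V,V')=2[H(V'|U)-H(V|U)]-[H(V')-H(V)].$$
If $p_{\max}\to1$ with the number of subsets fixed, then $H(U)\to0$ by Lemma 1(2). By (6), $H(X|U)\to H(X)$ for each $X$, which gives the first limit. Part 1 gives the second.

*Part 3.* For a nested pair and an independent $U$, equations (5) and (9) give
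$$\Delta_U(V,V')\ge2a\,VI(V,V')-d(V,V').$$
If the right side is nonnegative, NCinc never occurs. If it is negative, the second limit shows that $B_r$ gives NCinc for all large $r$. Fix such an $r$. The first limit is $d(V,V')>0$, so the ground truth $(p_1,\frac{1-p_1}{r-1},\dots,\frac{1-p_1}{r-1})$ gives NCdec when $p_1$ is close to $1$. ∎

**Proof of Theorem 2.** Assume condition 1. By Theorem 1(3), $d\le2a\,VI$ on all nested pairs whose members have at least two clusters. By Lemma 1(3), $b\le2a$. Since $b>0$, we also have $a>0$. This is condition 2.

Assume condition 2. Then $H(V'|V)\le2aS(V'|V)$. For every $U$, equations (5) and (9) give
$$\Delta_U(V,V')\ge2a\,[S(V'|UV)-S(V'|V)]=-2a\,[MI(U,V')-MI(U,V)].$$
This is condition 3 with $K=2a$.

Assume condition 3. For an independent ground truth, both mutual informations vanish. So NCinc never occurs on a nested pair, and condition 1 holds. ∎

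**Proof of Corollary 1.** For an independent ground truth, the gap depends on the candidates only through their proportions. We may therefore take $B_4$ to refine $B_2$. If $a=0$, Theorem 1(3) gives GT2 bias.

Now suppose that $d\le D$, and put $\delta_j=H(B_{2^{j+1}})-H(B_{2^j})$, so that $\delta_1=\delta$. By submodularity, $\delta_j$ is nonincreasing. Hence
$$(k+1)\delta_{k+1}\le\delta_1+\dots+\delta_{k+1}\le D.$$
By (3), $a=0$. The gap for the ground truth $B_{2^k}$ is $2\delta_{k+1}-\delta\le2D/(k+1)-\delta$, which proves the last claim. ∎

**Proof of Corollary 2.** For a nested pair, the gap of the weighted loss is
$$(1+w)H(V'|UV)-H(V'|V).$$
As in the proof of Theorem 1(2), it tends to $w\,d(V,V')>0$ for increasingly skewed independent ground truths. By (9) and Theorem 1(1), its infimum over independent ground truths is $(1+w)a\,VI(V,V')-d(V,V')$. By Lemma 1(3), this is nonnegative for every nested pair exactly when $b\le(1+w)a$. ∎

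**Proof of Theorem 3.** *Sufficiency.* Let $U$ be independent of $V$, and put $u=S(U)$ and $x=S(V)$. Then
$$d(U,V)=2g(u+x)-g(u)-g(x).$$
This is continuous in $x$, with right derivative at least $2g'(\infty)-g'(0+)\ge0$. For every $U$, it is thus a nondecreasing function of $S(V)$. No preference can be reversed.

*Necessity.* We first claim that, for all partitions $X,X'$,
$$H(X')>H(X)\quad\Longrightarrow\quad H(X')-H(X)\le2a\,[S(X')-S(X)].\tag{10}$$
Suppose that $X$ and $X'$ have different numbers of clusters, both at least two. A failure of (10) would give the two limits in Theorem 1(2) strictly opposite signs. This is GT bias, whichever candidate has more clusters.

In general, adjoin independent partitions $E_1,E_2$ with proportions $(\varepsilon,1-\varepsilon)$. At least one of $XE_1$ and $XE_1E_2$ has a different number of clusters from $X'E_1$. Apply the case just proved to that pair, and let $\varepsilon\to0$. By (6) and (E2), this proves (10).

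Applying (10) in both orders shows that
$$S(X')\ge S(X)\quad\Longrightarrow\quad0\le H(X')-H(X)\le2a\,[S(X')-S(X)].$$
So $H=g(S)$ for a nondecreasing, $2a$-Lipschitz function $g$ on the set $\Sigma$ of Shannon entropies of partitions. We have $g(0)=0$, and $a>0$ because $H(B_2)>0$.

The set $\Sigma$ is closed under addition and contains arbitrarily small positive numbers. It is therefore dense in $[0,\infty)$, and $g$ extends to a $2a$-Lipschitz function there.

Given $x,y\in\Sigma$, take independent $X,Y,Y'$ with Shannon entropies $x,y,y$. Submodularity gives
$$g(x+2y)-g(x+y)\le g(x+y)-g(x),$$
and (9) gives $g(x+y)-g(x)\ge ay$. Both inequalities extend by continuity to all $x,y\ge0$. Hence $g$ is concave, with all slopes in $[a,2a]$. ∎

**Proof of Corollary 3.** The multiples of VI are local, and they have no GT bias by Theorem 3. Conversely, let $H=g(S)$ be as in Theorem 3, and suppose that $d$ is local.

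Fix a rational $m\in(0,1)$ and put $s=S(m,1-m)$. Let $V$ have one cluster of proportion $m$, with the other objects partitioned arbitrarily. Then $S(V)$ ranges over $s+(1-m)\Sigma$, which is dense in $[s,\infty)$. Halving the distinguished cluster adds $m$ to $S(V)$. By locality and continuity, $g(x+m)-g(x)$ is constant for $x\ge s$.

The right derivative of $g$ is thus both monotone and $m$-periodic on $[s,\infty)$, so it is constant there. Letting $m\to0$ gives $s\to0$. Hence $g$ is linear. ∎

**Proof of Theorem 4.** Suppose that the statement fails. For each $k\ge n$, there is then a counterexample $H^{(k)}$ on $N_k$ objects, where $k!$ divides $N_k$. Rescale it so that $H^{(k)}(B_2)=1$. By Lemma 1(1), it is monotone and submodular. Every fixed finite family of partitions with rational joint proportions can be realized on $N_k$ objects for all large $k$.

Let $X$ have at most $2^j$ clusters, labelled by elements of $\mathbb Z_{2^j}$. Let $R$ be uniform on this group and independent of $X$. The partition $X$ is determined by $R$ and $X+R$, and each of these is a common refinement of $j$ balanced two-cluster partitions. Hence, for large $k$,
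$$0\le H^{(k)}(X)\le H^{(k)}(R)+H^{(k)}(X+R)\le2j.$$
There are countably many lists of rational proportions. So a subsequence converges pointwise to a monotone, submodular $H$ with $H(\mathbf 1)=0$ and $H(B_2)=1$.

Let $\alpha$ be the constant of Lemma 2 for $H$. The hypothesis on the gap passes to the limit. By (5), for $V'$ refining $V$,
$$\alpha S(V'|V)\le H(V'|V)\le2H(V'|VB_{m!})\longrightarrow2\alpha S(V'|V)\quad\text{as }m\to\infty.$$
Taking $(V,V')=(\mathbf 1,B_2)$ gives $\alpha\ge\frac12$. By (4), the limiting ratio $d/VI$ always lies in $[\alpha,2\alpha]$.

There are only finitely many contingency tables, without empty rows or columns, whose proportions are multiples of $1/n$. Far enough along the subsequence, the ratio on these tables therefore varies by a factor of at most $2+\eta$. This is a contradiction. ∎

**Entries of Table 1.** For $\beta>1$, $H_\beta$ is bounded, so Corollary 1 applies.

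For $g(S)$, the ratio $d/VI$ on a nested pair is the slope of a chord of $g$. Equation (3) gives $a=g'(\infty)$. Pairing $\mathbf 1$ with $(\varepsilon,1-\varepsilon)$ and letting $\varepsilon\to0$ gives $b=g'(0+)$.

For $S+\lambda H_2$, equation (3) gives $a=1$. Splitting a cluster of proportion $m$ in the ratio $t:(1-t)$ adds $4m^2t(1-t)$ to $H_2$ and $mS(t,1-t)$ to $S$. With $z=1-2t$,
$$1-S(t,1-t)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)\ln2}\le z^2,$$
because the coefficients sum to $1$. So $S(t,1-t)\ge4t(1-t)$. Summing over successive splits and using (4) gives $VI_2\le VI$, with equality at $(\mathbf 1,B_2)$. Hence $b=1+\lambda$.

The last two columns follow from Theorems 2 and 3 and Example 2. ∎
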